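# How Far Can Higher Order Spectral Correlations Be Gaussian?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The diagonal approximation predicts a Gaussian pairing rule for the spectral form factors of a chaotic quantum map: odd orders vanish, and even orders factorize into ramps of slope $g$. We determine how far this rule can hold exactly in any ensemble of $N\times N$ unitary matrices. Through order $k$, the longest possible time window is $(1+o(1))N\sqrt{3/(gk)}$ as $k\to\infty$ with $k=o(N^2)$. The circular unitary ensemble reaches only about $2N/k$. A single ensemble obeys the rule at all orders whenever the times $n_1^*\ge n_2^*\ge\cdots$ satisfy $\sum_i n_i^*/\sqrt i\le cN$. Among regions closed under shortening or deleting times, this is optimal apart from the constant and the two longest times. Finally, a form factor of odd order $k\ge3$ can vanish for all times below $2N$, but never for all times up to and including $2N$. The bounds apply to every quantum map. The examples attaining them are abstract matrix ensembles.

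## I. INTRODUCTION

The spectrum of a quantum map is encoded in the traces $t_n=\mathrm{Tr}\,U^n$ of its $N\times N$ evolution operator, whose Heisenberg time is $N$. When the classical dynamics is chaotic, $t_n$ is approximated by a sum over periodic orbits. Keeping only the diagonal terms gives the ramp $\langle|t_n|^2\rangle\simeq gn$, where $g=2$ with time-reversal symmetry and $g=1$ without it [1,2].

Shukla [3] extended this calculation to all orders, assuming uncorrelated actions. She found that odd order form factors vanish and that even ones are sums over pairings. She derived these formulas heuristically for quantum maps when each time satisfies $|n_i|\ll N$. Building on Ref. [4], she also stated them for the circular ensembles when each $|n_i|<N$. Neither range depends on the order. Her guiding question was up to what order the random matrix description survives.

For the circular unitary ensemble (CUE), the range of the pairing rule is known. It is exact when $\sum_i|n_i|\le2N$ [5], a fact behind the mock-Gaussian behaviour of linear statistics [6]. At order $k$ this allows times up to about $2N/k$. Certain lattice ensembles reproduce the same correlations [7,8]. For the other circular ensembles the rule is approximate [9], and closeness of the CUE traces to Gaussians in distribution is studied in Ref. [10].

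These works concern particular ensembles. We ask what is possible for *any* ensemble, and hence for any quantum map and any way of averaging. We know of no earlier example with a window longer than a multiple of $N/k$, and of no earlier general bound.

The answer is that the CUE is far from the limit. For large $k$ with $k\ll N^2$, the longest window is asymptotic to $N\sqrt{3/(gk)}$. We also find, up to constants, the possible range for unequal times, and we solve the problem exactly for a single odd order.

The upper bounds come from positivity of the level density. The main work is the matching construction. It needs bounded random variables with prescribed Gaussian moments whose neighbours are never too large together. We obtain them from a version of Smolyak's sparse-grid formula [11]. Such formulas usually have negative weights. We make ours positive by combining a restricted-range inequality [12] with the induction used for the Lovász local lemma and Dobrushin's theorem [13].

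Section II recalls the random matrix results and states ours. Section III proves the bounds, first for odd orders and then in general. Section IV constructs the ensembles, and Section V lists open problems. One estimate is deferred to the Appendix.

## II. PRELIMINARIES

### A. Form factors and the pairing rule

Write $e(x)=e^{2\pi ix}$. The eigenvalues of $U$ are $e(x_1),\dots,e(x_N)$, with $x_a\in\mathbb T=\mathbb R/\mathbb Z$. We put $\hat f(n)=\int_{\mathbb T}f(x)e(nx)\,dx$, so that $t_n$ is a Fourier coefficient of the level density. The distance from $x$ to the nearest integer is $\|x\|$.

An *ensemble* is any probability measure on $U(N)$. Up to normalization, its $k$th order form factor is the moment $\langle t_{n_1}\cdots t_{n_k}\rangle$, where the $n_i$ are nonzero integers with sum zero [3, Eq. (2.10)].

Fix $g>0$. The *pairing rule* at a tuple $(n_1,\dots,n_l)$ of nonzero integers is the identity

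$$
\langle t_{n_1}\cdots t_{n_l}\rangle=\sum_{\text{pairings}}\ \prod_{\{i,j\}}g\,|n_i|\,\delta_{n_i+n_j,0}.\tag{2.1}
$$

This is the content of Eqs. (2.12)–(2.14) of Ref. [3], written with one factor $g$ for each pair. The right side is the corresponding moment of independent complex Gaussians $G_n$, $n\ge1$, with $\langle|G_n|^2\rangle=gn$ and $G_{-n}=\overline{G_n}$. We call an average computed with $G_n$ in place of $t_n$ a *Gaussian average*.

The energy average multiplies $U$ by an independent uniform phase. It makes (2.1) automatic when $\sum n_i\ne0$ and leaves the other moments unchanged. We may therefore impose (2.1) without restricting the sum.

Constants $c,C>0$ depend at most on $g$, and $C$ may change from line to line.

### B. Random matrix results

For the CUE, (2.1) holds with $g=1$ whenever $\sum|n_i|\le2N$ [5]. It follows that the rule holds through order $k$, for all $|n_i|\le m$, if $\lfloor k/2\rfloor m\le N$.

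This window cannot be enlarged for the CUE. The Gaussian value of $\langle|t_m|^{2j}\rangle$ is a sum of squared characters over all partitions of $jm$. The CUE value omits partitions with more than $N$ rows, so it loses the sign character when $jm>N$.

The alternative CUE [7] chooses $N$ of the $2N$th roots of unity, with probability proportional to their squared Vandermonde determinant in modulus. It also has $\langle|t_n|^2\rangle=n$ for $1\le n\le N$.

### C. Results for arbitrary ensembles

Let $T_k(N)$ be the largest $m$ for which some ensemble obeys (2.1) for all $l\le k$ and all $0<|n_i|\le m$. Let $z_d$ be the largest zero of the Hermite polynomial $\mathrm{He}_d$, orthogonal for the standard Gaussian measure $\gamma$. It is classical that $z_d\sim2\sqrt d$ [14].

**Theorem 1.** *(a) For all $N\ge1$ and $k\ge3$, the number $T=T_k(N)$ satisfies*

$$
g\,T(T+2)\,z_{\lceil k/2\rceil}^2\le6N^2.\tag{2.2}
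$$

*(b) As $k\to\infty$ and $N/\sqrt k\to\infty$,*

$$
T_k(N)=(1+o(1))\,N\sqrt{\frac{3}{gk}}.\tag{2.3}
$$

*The lower bound is achieved by ensembles without degenerate levels.*

For example, $z_5^2=5+\sqrt{10}$ and $z_4^2=3+\sqrt6$. So for $N\ge2$, no ensemble obeys the rule on $|n_i|<N$ through order 9 when $g=1$, or through order 7 when $g=2$.

For unequal times, let $n_1^*\ge n_2^*\ge\cdots$ be the numbers $|n_i|$ in decreasing order. Define the Lorentz norm

$$
\Lambda(n)=\sum_i\frac{n_i^*}{\sqrt i}.\tag{2.4}
$$

**Theorem 2.** *(a) There is $c>0$ such that, for every $N$, one ensemble obeys (2.1) for all tuples, of every length, with $\Lambda(n)\le cN$. All its level spacings lie between half and twice the mean spacing.*

*(b) Let $m_1\ge\cdots\ge m_k\ge1$ be integers, with $k\ge3$. If an ensemble obeys (2.1) whenever $l\le k$ and $0<|n_i|\le m_i$, then*

$$
\sum_{i=3}^k\frac{m_i}{\sqrt i}\le\frac{24N}{\sqrt g}.\tag{2.5}
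$$

The last result concerns a single odd order and assumes nothing about the others.

**Theorem 3.** *Let $k\ge3$ be odd.*

*(a) In no ensemble does the $k$th order form factor vanish for all $0<|n_i|\le2N$.*

*(b) If it vanishes for all $0<|n_i|<2N$, then the eigenvalues are almost surely $N$ distinct vertices of a regular $2N$-gon.*

*(c) In the alternative CUE, every odd order form factor vanishes for all $0<|n_i|<2N$.*

### D. Nonnegative trigonometric polynomials

Let $\Phi_m\ge0$ be the Fejér kernel, with $\hat\Phi_m(n)=(1-|n|/(m+1))_+$. The constant in (2.3) comes from the following elementary inequality.

**Lemma 1.** *If $p\ge0$ is a trigonometric polynomial of degree at most $m$, then*

$$
\sum_n|n|\,|\hat p(n)|^2\le\frac{m(m+2)}6\Big(\int p\Big)^2,\tag{2.6}
$$

*with equality for $p=\Phi_m$.*

*Proof.* Put $M=m+1$. By the Fejér–Riesz theorem, $p(x)=|\sum_{j=0}^{m}a_je(-jx)|^2$. Set $w_j=|a_j|^2$, so that $\sum w_j=\int p$. The sum $\hat p(n)=\sum_ja_{j+n}\bar a_j$ has $M-|n|$ terms. By Cauchy–Schwarz, the left side of (2.6) is at most

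$$
\sum_{j,l}\kappa(j-l)w_jw_l,\qquad\kappa(n)=|n|(M-|n|).
$$

For $|n|<M$, the value $\kappa(n)$ depends only on $n$ modulo $M$, so this form is circulant. The cyclic second difference of $\kappa$ is $-2+2M\delta_{n,0}$. Its eigenvalues on the nonconstant modes are therefore $-M/(2\sin^2(\pi s/M))<0$.

For fixed $\sum w_j$, the form is thus largest at constant $w$, where it equals $\frac16(M^2-1)(\sum w_j)^2$. Constant $a_j$ give equality at each step. ∎

## III. LIMITS ON HIGHER ORDER CORRELATIONS

### A. Third order and other odd orders

We prove Theorem 3. For $M\ge2N$, let $H$ be the Hermitian $M\times M$ matrix with zero diagonal and $H_{jl}=t_{j-l}/N$ for $j\ne l$. Then $\mathrm{Tr}\,H^k$ is a linear combination of products $t_{n_1}\cdots t_{n_k}$ with $0<|n_i|<M$ and $\sum n_i=0$.

Put $v_a=(e(jx_a))_{0\le j<M}$, so that $I+H=N^{-1}\sum_av_av_a^*$. Let $\Gamma$ be the $N\times N$ Gram matrix with entries $v_a^*v_b/N$. The spectrum of $H$ consists of $M-N$ copies of $-1$ and the $N$ eigenvalues of $\Gamma-I$. The latter are at least $-1$ and have mean $\lambda=M/N-1\ge1$.

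On $[-1,\infty)$, the graph of $y^k$ lies strictly above its tangent at $\lambda$, except at $\lambda$ itself. For $y\ge0$ this is convexity. For $-1\le y<0$, the tangent is at most $-(k-1)\lambda^k\le-2$. Hence every unitary matrix satisfies

$$
\mathrm{Tr}\,H^k\ge N(\lambda^k-\lambda).\tag{3.1}
$$

Equality holds exactly when $\Gamma$ is scalar. This means that the $v_a$ are orthogonal, or equivalently that the eigenvalues are distinct vertices of a regular $M$-gon.

For $M=2N+1$ the right side of (3.1) is positive, which proves (a). For $M=2N$ it is zero. A vanishing average then forces equality almost surely, which proves (b).

For (c), take the unitary Fourier matrix of size $2N$. The probability of a set $E$ of roots is the squared modulus of the minor with rows $0,\dots,N-1$ and columns $E$. Complementary minors of a unitary matrix have equal moduli. Shifting the rows by $N$ only multiplies the columns by phases. Thus $E$ and its complement are equally likely. Complementation changes the sign of every $t_n$ with $0<|n|<2N$, so all odd moments of these traces vanish. ∎

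### B. $k$th order

Define the polynomial $P_d(y)=\mathrm{He}_{d+1}(y)/(y+z_{d+1})$, of degree $d$. Since it is orthogonal to $\mathrm{He}_{d+1}$,

$$
\int yP_d^2\,d\gamma=-z_{d+1}\int P_d^2\,d\gamma.\tag{3.2}
$$

This is the usual test polynomial of Gauss quadrature. Apply it to the smoothed density

$$
F=\sum_a\Phi_m(x_a)=N+\sum_{n\ne0}\hat\Phi_m(n)\,t_n\ \ge0.\tag{3.3}
$$

Write $F=N+\sigma Y$, where $\sigma^2=gm(m+2)/6$. By the equality case of Lemma 1, $Y$ is a standard normal variable in Gaussian averages.

Take $d=\lceil k/2\rceil-1$. The nonnegative quantity $FP_d(Y)^2$ has degree at most $k$ in the traces. If the rule holds through order $k$ up to time $m$, its average is $(N-\sigma z_{d+1})\int P_d^2\,d\gamma$. Hence $\sigma z_{d+1}\le N$. This proves Theorem 1(a) and the upper bound in (2.3). ∎

Only the first $k$ moments of $Y$ were used. So the bound persists when the rule holds only in the semiclassical limit. If $k$ is fixed, $m/N\to\tau$, and these moments tend to their Gaussian values, then $\tau\le\sqrt{6/g}\,/z_{\lceil k/2\rceil}$.

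### C. Unequal times

We prove Theorem 2(b). Let $S$ be the largest integer with $2^{S+1}-1\le k$. Set $M_s=m_{2^{s+1}-1}$ for $1\le s\le S$, and $M_{S+1}=0$.

Take $m=M_1$ in (3.3), and write

$$
F=N+\sum_{s=1}^S\sigma_sY_s,
$$

where $\sigma_sY_s$ collects the terms with $M_{s+1}<|n|\le M_s$. Choose $\sigma_s\ge0$ so that the $Y_s$ are independent standard normal variables in Gaussian averages. Empty bands have $\sigma_s=0$ and are omitted from the next product.

Consider $F\prod_sP_{2^{s-1}}(Y_s)^2\ge0$. In each monomial, list first the trace from $F$, if any, and then those from the factors $s=1,2,\dots$. A trace from factor $s$ has time at most $M_s$ and position at most $2^{s+1}-1$. The hypothesis therefore covers every monomial.

By (3.2), we get $\sum_s\sigma_sz_{2^{s-1}+1}\le N$. The zeros of $\mathrm{He}_{d+1}$ have mean square $d$, so $z_{d+1}\ge\sqrt d$. Thus

$$
\sum_s2^{(s-1)/2}\sigma_s\le N.\tag{3.4}
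$$

Since $\hat\Phi_{M_1}\ge\hat\Phi_{M_s}$, we also have

$$
\sum_{s'\ge s}\sigma_{s'}\ge\Big(\sum_{s'\ge s}\sigma_{s'}^2\Big)^{1/2}\ge M_s\sqrt{g/6}.
$$

Multiply by $2^{(s-1)/2}$, sum over $s$, and use (3.4). This gives

$$
\sum_s2^{(s-1)/2}M_s\le(2+\sqrt2)\sqrt{6/g}\,N.
$$

The indices $2^{s+1}-1\le i\le\min(k,2^{s+2}-2)$ contribute at most $2^{s/2+1}M_s$ to (2.5). These blocks cover $3\le i\le k$, and $2^{3/2}(2+\sqrt2)\sqrt6<24$. ∎

## IV. ENSEMBLES THAT ATTAIN THE LIMITS

We build a random smooth density with the required moments, and then replace it by $N$ levels without changing its first Fourier coefficients. We begin with the replacement.

### A. From a density to a spectrum

Apart from the distinctness of the points and the gap estimate, the next lemma follows from Kane's theorem on equal-weight quadrature [15]. We give a direct proof.

**Lemma 2.** *Let $f$ be a real trigonometric polynomial of mean zero, and let $m\ge1$. Suppose that*

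$$
\int p\,(N+f)>20m\int p\tag{4.1}
$$

*for every nonzero trigonometric polynomial $p\ge0$ of degree at most $m$. Then there are $N$ distinct levels with $t_n=\hat f(n)$ for $0<|n|\le m$. If $\sup|f|+20m\le N/2$, all gaps can be taken in $[1/(2N),2/N]$.*

*Proof.* By (4.1), the Toeplitz matrix of order $m+1$ with symbol $N+f-20m$ is positive definite. The entries of any such matrix are Fourier coefficients of a positive continuous function, its Bernstein–Szegő weight [16]. So there is a continuous $\rho>20m$ with $\int\rho=N$ and $\hat\rho(n)=\hat f(n)$ for $0<|n|\le m$. Put $A(x)=\int_0^x\rho$.

Let $\mathcal K$ be the compact convex set of real trigonometric polynomials $u$ of degree at most $2m$ with $\sup|u|\le3/2$. Bernstein's inequality gives $|u'|\le6\pi m<20m$. Hence $A+u$ is strictly increasing, and it takes integer values at exactly $N$ points of each period.

The kernel $\Theta=2\Phi_{2m-1}-\Phi_{m-1}$ satisfies $\int|\Theta|\le3$ and $\hat\Theta(n)=1$ for $|n|\le m$. Let $\mathrm{saw}(y)=y-\lfloor y\rfloor-\frac12$. The map

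$$
u\longmapsto\Theta*\mathrm{saw}(A+u)
$$

sends $\mathcal K$ to itself. It is continuous by dominated convergence, so it has a fixed point $u$ by Brouwer's theorem.

Let $x_1,\dots,x_N$ be the points where $A+u$ is an integer. Differentiating $\lfloor A+u\rfloor$ gives

$$
\sum_a\delta(x-x_a)=\rho+\big(u-\mathrm{saw}(A+u)\big)'.
$$

At the fixed point, the last term has no Fourier modes with $|n|\le m$. This proves the first claim. For the second, take $\rho=N+f$, so that $N/2\le(A+u)'\le3N/2$. ∎

### B. Bounded variables with Gaussian moments

Fix $\varepsilon>0$ and put $I_d=\{x\in\mathbb R:|x|\le(1+\varepsilon)\sqrt{2d}\}$. The following lemma is proved in the Appendix.

**Lemma 3.** *There are $b>0$ and $d_0\ge1$, depending only on $\varepsilon$, with the following property. For each integer $d\ge d_0$ there is a real measurable function $q_d$, vanishing off $I_d$, such that $|q_d-1|\le e^{-bd}$ on $I_d$ and $q_d\gamma$ has the moments of $\gamma$ through degree $d$.*

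Let $V$ be a finite set. A *constraint* is a condition on $\ell\in\mathbb Z_{\ge0}^V$ involving only the coordinates in a specified subset, its *scope*. We require that it holds at $\ell=0$ and remains true when coordinates decrease.

Given a family of constraints, let $\mathcal A$ be the set of vectors that satisfy them all. Write $v\sim w$ if $v\ne w$ and both lie in a common scope.

**Lemma 4.** *Suppose that $\mathcal A$ is finite, and that integers $h_v\ge d_0$ and numbers $0<\alpha_v\le\frac12$ satisfy*

$$
4e^{-bh_v}\le\alpha_v\exp\Big(-3\sum_{w\sim v}\alpha_w\Big)\qquad(v\in V).\tag{4.2}
$$

*Then there is a real random vector $(\xi_v)$, taking finitely many values, such that:*

*(i) $\langle\prod_v\xi_v^{a_v}\rangle$ has its value for independent standard Gaussians whenever $(\lfloor a_v/h_v\rfloor)_v\in\mathcal A$;*

*(ii) for each outcome there is $\ell\in\mathcal A$ with $\xi_v^2\le2(1+\varepsilon)^2h_v(\ell_v+1)$ for all $v$.*

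*Proof.* Set $\Delta_{v,0}=q_{h_v}$ and $\Delta_{v,i}=q_{(i+1)h_v}-q_{ih_v}$ for $i\ge1$. We show that the sparse-grid sum

$$
Q(x)=\sum_{i\in\mathcal A}\ \prod_v\Delta_{v,i_v}(x_v)\tag{4.3}
$$

is a suitable probability density with respect to $\gamma^{\otimes V}$.

*Moments.* If $i>\lfloor a/h_v\rfloor$, then $\int x^a\Delta_{v,i}\,d\gamma=0$. For a monomial as in (i), only the terms with $i_v\le\lfloor a_v/h_v\rfloor$ for every $v$ can contribute. All these vectors belong to $\mathcal A$. Their terms telescope to $\prod_vq_{(\lfloor a_v/h_v\rfloor+1)h_v}(x_v)$, which gives the Gaussian moment. In particular, $Q$ has total mass one.

*Support.* Fix $x$, and let $\ell_v$ be the least $i\ge0$ with $x_v\in I_{(i+1)h_v}$. Only terms with $i\ge\ell$ contribute to (4.3). So $Q(x)=0$ unless $\ell\in\mathcal A$, which gives (ii).

*Positivity.* Suppose $\ell\in\mathcal A$. We have $\Delta_{v,\ell_v}(x_v)=q_{(\ell_v+1)h_v}(x_v)>0$, so we may put

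$$
\omega_v(i)=\Delta_{v,i}(x_v)/\Delta_{v,\ell_v}(x_v).
$$

By (4.2), $\eta_v=e^{-bh_v}\le1/8$. Lemma 3 then gives

$$
\omega_v(\ell_v)=1,\qquad\sum_{i>\ell_v}|\omega_v(i)|\le\frac{2\eta_v}{(1-\eta_v)^2}\le4\eta_v.\tag{4.4}
$$

For $E\subset V$, and for $j\in\mathcal A$ equal to $\ell$ on $E$, define

$$
Z(E,j)=\sum_i\ \prod_{v\in E}\omega_v(i_v).
$$

The sum is over $i\in\mathcal A$ with $i\ge\ell$ on $E$ and $i=j$ off $E$. Thus $Z(\emptyset,j)=1$, and $Q(x)$ is a positive multiple of $Z(V,\ell)$.

We prove by induction on $|E|$, for all such $j$ together, that

$$
Z(E,j)>0,\qquad\Big|\frac{Z(E,j)}{Z(E\setminus\{v\},j)}-1\Big|\le\alpha_v\quad(v\in E).\tag{4.5}
$$

Put $E'=E\setminus\{v\}$. Let $j^s$ be $j$ with its $v$ coordinate replaced by $s$. Separating the values of $i_v$ gives

$$
Z(E,j)=Z(E',j)+\sum_{s>\ell_v,\ j^s\in\mathcal A}\omega_v(s)\,Z(E',j^s).\tag{4.6}
$$

Values with $j^s\notin\mathcal A$ do not occur, because $\mathcal A$ is closed under decreasing coordinates.

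Let $E''$ be $E'$ with the neighbours of $v$ removed. A constraint involving $v$ does not involve $E''$, and it holds at both $j$ and $j^s$. The other constraints do not see $v$. Hence $Z(E'',j^s)=Z(E'',j)$.

Now restore the removed neighbours one at a time. The induction hypothesis gives

$$
0<\frac{Z(E',j^s)}{Z(E',j)}\le\prod_{w\sim v}\frac{1+\alpha_w}{1-\alpha_w}\le\exp\Big(3\sum_{w\sim v}\alpha_w\Big).
$$

Insert this in (4.6) and use (4.4) and (4.2). This proves (4.5), so $Q\ge0$.

Finally, (i) consists of finitely many moment conditions, and the set described in (ii) is compact. By Carathéodory's convex hull theorem, a finitely supported probability measure on that set has the same moments. ∎

### C. The longest window at $k$th order

We prove the lower bound in Theorem 1(b). Fix $0<\varepsilon<1/6$, and put

$$
m=\Big\lfloor(1-6\varepsilon)N\sqrt{3/(gk)}\Big\rfloor,\qquad L=4m.
$$

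We may assume $m\ge2/\varepsilon$. Let $D$ be a large integer depending only on $\varepsilon$ and $g$, to be fixed below.

*The variables.* Take $V=\mathbb Z/L\mathbb Z$ and $h_v=h=\lfloor\varepsilon k/(9D)\rfloor$. For $y\in\mathbb T$, let

$$
W_y=\{j:\|j/L-y\|\le D/m\}.
$$

This set has at most $9D$ elements. For every $y$, impose the constraint $h\sum_{j\in W_y}\ell_j\le k$.

Each index has at most $16D$ neighbours. So for large $k$, Lemma 4 applies with $\alpha_v=1/(48D)$. It gives variables $\xi_j$ with Gaussian joint moments through total degree $k$. In every outcome,

$$
\sum_{j\in W_y}\xi_j^2\le B^2:=2(1+\varepsilon)^3k\qquad\text{for all }y.\tag{4.7}
$$

Thus a whole window obeys almost the same bound as a single variable.

*The density.* Fix a smooth even function $0\le\chi\le1$, supported in $(-2,2)$ and equal to one on $[-1,1]$. Define

$$
f(x)=\sum_j\xi_j\,\psi(x-j/L),\qquad\hat\psi(n)=\sqrt{g|n|/L}\ \chi(n/m).\tag{4.8}
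$$

For independent standard Gaussian $\xi_j$, the sums $L^{-1/2}\sum_j\xi_je(nj/L)$ with $1\le n<L/2$ would be independent standard complex Gaussians. Hence the coefficients $\hat f(n)$, $0<|n|\le m$, obey the pairing rule through order $k$.

The Fourier transform of $|\tau|^{1/2}\chi(\tau)$ is $O((1+|x|)^{-3/2})$. Poisson summation therefore gives

$$
|\psi(x)|\le Cm\,(1+m\|x\|)^{-3/2}.\tag{4.9}
$$

*Verification of (4.1).* Let $p\ge0$ have degree at most $m$ and integral one. Put $m'=\lceil\varepsilon m\rceil$, and localize $p$ by setting

$$
p_y(x)=p(x)\Phi_{m'}(x-y).
$$

Then $p_y\ge0$ has degree at most $m+m'$, and $\int p_y\,dy=p$. Split $f=f_y+\tilde f_y$, where $f_y$ contains the terms with $j\in W_y$.

The frequencies $|n|<2m$ are distinct modulo $L$. Parseval's identity and Lemma 1 give

$$
\sum_j\Big(\int p_y(x)\psi(x-j/L)\,dx\Big)^2\le g\sum_n|n||\hat p_y(n)|^2\le\frac g6(m+m'+1)^2\Big(\int p_y\Big)^2.
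$$

Here $m+m'+1\le(1+2\varepsilon)m$. By Cauchy–Schwarz and (4.7),

$$
\int\Big|\int p_yf_y\,dx\Big|\,dy\le(1+2\varepsilon)Bm\sqrt{g/6}.\tag{4.10}
$$

For the other part, use $|\xi_j|\le B$ and (4.9). They give $|\tilde f_y|\le CBm$ everywhere, and $|\tilde f_y(x)|\le CBmD^{-1/2}$ when $\|x-y\|\le D/(2m)$. The mass of $\Phi_{m'}$ outside $\|x\|\le D/(2m)$ is at most $1/(\varepsilon D)$. Hence

$$
\iint p_y\,|\tilde f_y|\,dx\,dy\le CBm\Big(\frac1{\sqrt D}+\frac1{\varepsilon D}\Big).\tag{4.11}
$$

Fix $D$ so that the right side is at most $\varepsilon Bm\sqrt{g/6}$. Adding (4.10) and (4.11) gives

$$
\Big|\int pf\Big|\le(1+3\varepsilon)(1+\varepsilon)^{3/2}\,m\sqrt{gk/3}\le e^{-3\varepsilon/2}N\le(1-\varepsilon)N.
$$

For large $k$ we have $\varepsilon N>20m$, so (4.1) holds in every outcome.

Apply Lemma 2 to each of the finitely many outcomes. This gives an ensemble with distinct levels and $t_n=\hat f(n)$ for $0<|n|\le m$. Thus $T_k(N)\ge m$. Since $\varepsilon$ was arbitrary, Theorem 1 follows. ∎

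### D. All orders at once

We prove Theorem 2(a). If $cN<1$, equally spaced levels suffice. Otherwise choose $m=2^R$ with $cN\le m<2cN$. We use Lemma 4 with $\varepsilon=1$, and with one layer of variables for each dyadic range of times.

*The density.* For $0\le r\le R$, put $\mu_r=2^{-r}m$ and $L_r=4\mu_r$. Layer $r$ consists of the indices $v=(r,j)$ with $j\in\mathbb Z/L_r\mathbb Z$, placed at $y_v=j/L_r$.

Fix a smooth even real function $\varphi$, supported in $\frac12<|\tau|<2$, with $\sum_{s\in\mathbb Z}\varphi(2^s\tau)^2=1$ for $\tau\ne0$. Define

$$
f(x)=\sum_{v=(r,j)}\xi_v\,\psi_r(x-y_v),\qquad\hat\psi_r(n)=\sqrt{g|n|/L_r}\ \varphi(n/\mu_r).
$$

For $0<|n|\le m$ we have $\sum_{r=0}^R\varphi(n/\mu_r)^2=1$. So for independent standard Gaussian $\xi_v$, these coefficients $\hat f(n)$ would have the joint law of the $G_n$. Poisson summation gives

$$
|\psi_r(x)|\le C\mu_r(1+\mu_r\|x\|)^{-3}.\tag{4.12}
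$$

*The variables.* In layer $r$, take $h_v=3^rh$ and $\alpha_v=2^{-r-1}$. Let $W_r(x)$ be the set of indices in that layer with $\|y_v-x\|\le(r+1)/\mu_r$. For every $x\in\mathbb T$, impose

$$
\sum_r\mu_r\max_{v\in W_r(x)}\sqrt{h_v\ell_v}\le4m.\tag{4.13}
$$

Taking $x=y_v$ shows that $\mu_r\sqrt{h_v\ell_v}\le4m$ for every $v$ in layer $r$. In particular, $\mathcal A$ is finite.

An index in layer $r$ has at most $8(r+1)2^{r-r'}+8(r'+1)+1$ neighbours in layer $r'$. Hence

$$
\sum_{w\sim v}\alpha_w\le C(r+1)2^r.
$$

Since $3^r$ grows faster, (4.2) holds in every layer when $h$ is a sufficiently large absolute constant. Take the variables supplied by Lemma 4.

*Moments.* Suppose $\Lambda(n)\le m$, so that in particular every $|n_i|\le m$. Expand $\prod_i\hat f(n_i)$ into monomials $\prod_v\xi_v^{a_v}$. In layer $r$, each exponent is at most $k_r=\#\{i:|n_i|>\mu_r/2\}$. Since $\sqrt{k_r}\le\sum_{i\le k_r}i^{-1/2}$,

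$$
\sum_r\mu_r\sqrt{k_r}\le\sum_i\frac1{\sqrt i}\sum_{r:\ \mu_r<2n_i^*}\mu_r\le4\Lambda(n)\le4m.
$$

Thus $(\lfloor a_v/h_v\rfloor)_v$ satisfies (4.13), and every monomial has its Gaussian average.

*Size.* Lemma 4(ii) gives $|\xi_v|\le3(\sqrt{h_v}+\sqrt{h_v\ell_v})$ for some $\ell\in\mathcal A$. Use (4.12), treating the indices inside and outside $W_r(x)$ separately. This gives

$$
|f(x)|\le C\sum_r\Big[\mu_r\sqrt{3^rh}+\mu_r\max_{v\in W_r(x)}\sqrt{h_v\ell_v}+\frac{4m}{(r+1)^2}\Big]\le Cm.
$$

The first term is summable because $\sqrt3<2$, and the second is controlled by (4.13).

For small enough $c$ we have $\sup|f|+20m\le N/2$. Lemma 2, applied to each outcome, gives the required ensemble and the bound on its spacings. ∎

## V. CONCLUSION

The pairing rule cannot hold exactly at every order on a fixed fraction of the Heisenberg time, whatever the dynamics or the averaging. For small $\tau$ and large $\tau N$, the highest order compatible with the window $|n_i|\le\tau N$ is asymptotic to $3/(g\tau^2)$. The CUE stops at about $2/\tau$, so its range is not forced by the discreteness of the spectrum.

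The rule also says little about short-range statistics. The ensembles of Theorem 2(a) obey it on an essentially maximal region, yet have neither small nor large gaps. Conversely, Theorem 3 shows that the longest possible vanishing of an odd order form factor forces every spacing to be a multiple of half the mean spacing. This is the pattern known as the Alternative Hypothesis for the zeta zeros [7,8].

Three questions remain open. We do not know the optimal window for a fixed order such as $k=4$. We do not know whether one ensemble can attain the constant in (2.3) for all large orders together; Theorem 2(a) gives a window of order $N/\sqrt k$ for all $k$, but not that constant. Finally, our ensembles do not come from quantizing a classical map, and it would be interesting to know whether any natural quantum map exceeds the CUE range.

## APPENDIX: PROOF OF LEMMA 3

We first prove a restricted-range inequality of Mhaskar–Saff type [12]. Let $P$ be a real polynomial of degree at most $d$. Put

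$$
a=\sqrt{2d},\qquad J=\int_{-a}^a|P(x)|e^{-x^2/2}\,dx.
$$

The function

$$
\Psi(w)=P\Big(\frac{a(w+w^{-1})}2\Big)\,w^{-d}\,(1-w^{-2})\exp\Big(-\frac d2(1+w^{-2})\Big)
$$

is analytic for $|w|\ge1$, including infinity. At $w=e^{i\theta}$ its modulus is $2|\sin\theta|\,|P(x)|e^{-x^2/2}$, where $x=a\cos\theta$. The mean of $|\Psi|$ over the circle is therefore $2J/(\pi a)$. Poisson's formula gives

$$
|\Psi(\pm e^t)|\le\frac{2J}{\pi a}\coth(t/2)\qquad(t>0).
$$

At $x=\pm a\cosh t$ we have

$$
|P(x)|e^{-x^2/2}=\frac{|\Psi(\pm e^t)|}{1-e^{-2t}}\exp\Big(-d\big(\tfrac12\sinh2t-t\big)\Big).
$$

Define $t_0>0$ by $\cosh t_0=1+\varepsilon$. Using $\frac12\sinh2t-t\ge\frac23t^3$ and $|dx|=a\sinh t\,dt$, we obtain

$$
\int_{\mathbb R\setminus I_d}|P|e^{-x^2/2}\,dx\le\frac{2J}\pi\int_{t_0}^\infty\coth(t/2)\,e^{t-2dt^3/3}\,dt\le e^{-bd}J.\tag{A1}
$$

The last step holds with $b=t_0^3/3$ for all $d\ge d_0(\varepsilon)$.

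By (A1), the functional $P\mapsto\int_{\mathbb R\setminus I_d}P\,d\gamma$ has norm at most $e^{-bd}$ on the polynomials of degree at most $d$, viewed as a subspace of $L^1(I_d,\gamma)$. By the Hahn–Banach theorem, it is represented by a real function $u$ on $I_d$ with $|u|\le e^{-bd}$. Then $q_d=(1+u)\mathbf 1_{I_d}$ has the required properties. ∎
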